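# Conservative updating under partial irrelevance

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman and Zaffalon's conservative updating rule tells us how to update probabilities when the mechanism that makes observations incomplete is unknown. It rests on one assumption about that mechanism: given the attributes, the entire observation is irrelevant to the class. We replace this assumption by an arbitrary collection of irrelevance assessments and derive the exact updating rule. It contains the original rule, and gives a necessary and sufficient condition for that rule to hold. We then study missing data for which irrelevance is assessed only for $t$ attributes at a time, and bound the expected error of conservative updating independently of the number of attributes. Given moment bounds on the number of missing values, we obtain upper and lower bounds of the same form, and the worst error tends to zero with $t$ if and only if Carleman's condition holds. We also show that an order $t$ proportional to $\sqrt N$ is necessary and sufficient to keep the error below twice the probability of falling outside the $N$ most frequent missingness patterns.

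## 1 Introduction

How probabilities should be updated on an incomplete observation depends on the mechanism that made it incomplete, as Shafer [16] pointed out. Grünwald and Halpern [9] argued that coarsening at random (CAR), the assumption that allows this mechanism to be ignored, is seldom justified. De Cooman and Zaffalon [7, 8] therefore modelled ignorance about the mechanism with imprecise probabilities. Their main result, the *conservative updating rule* [7, Theorem 2], says that the lower posterior for a class is the minimum of its posteriors over all completions of the observed attributes. Zaffalon and Miranda [20] extended it to the *conservative inference rule*, for mechanisms made up of an unknown part and a CAR part.

Both rules assume that the output of the unknown mechanism says nothing about the class once the attributes are given. The argument for this in [7] considers one attribute at a time: if its absence is informative, absence should be counted among its values. But the assumption is about all attributes jointly, and the difference matters. Suppose there are two medical tests. For ill patients, a fair coin decides whether both results are missing or neither is. For healthy patients, a fair coin decides which one is missing. Each absence is irrelevant to the diagnosis, yet the two together reveal it.

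We ask how much irrelevance conservative updating needs. After recalling the model in Section 2, we derive in Section 3 the exact rule for any collection of irrelevance assessments (Theorem 1). In Section 4 we apply it to assessments about $t$ attributes at a time. Without further information, even $t=n-1$ out of $n$ leaves the posterior vacuous. For an observation of relative likelihood $\beta$, however, conservative updating becomes approximately valid at $t\approx\sqrt{2n\ln(1/\beta)}$.

Sections 5 and 6 treat all observations together and remove the dependence on $n$. Theorem 4 bounds the worst expected error from both sides in terms of the moments of the number of missing values. Theorem 5 bounds it in terms of the frequencies of the missingness patterns. To our knowledge, Theorems 1, 4 and 5 are new. The proofs are collected in the Appendix.

## 2 Imprecise probabilities and incomplete observations

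A *gamble* is a real function on a finite set, and a *linear prevision* is an expectation operator. A *coherent lower prevision* is the lower envelope of a set of linear previsions. It is *vacuous* if it gives each gamble its minimum. *Regular extension* conditions such a set on an event by applying Bayes' rule wherever possible and taking the lower envelope. We refer to Walley [19] for the theory.

Consider a class $C$, an attributes variable $X$ and an observation $O$, with values in finite sets $\mathcal C$, $\mathcal X$ and $\mathcal O$. The prior is a linear prevision $P_0$ for $(C,X)$, whose mass function satisfies $p_0(x)>0$ for all $x$. Let $\mathcal C_x=\{c:p_0(c|x)>0\}$.

When $X=x$, the observation lies in a known set $\Gamma(x)$. We assume that this set has at least two elements, as it does for missing data. The set of completions of $o$ is $\{o\}^*=\{x:o\in\Gamma(x)\}$, which we take to be non-empty.

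A *mechanism* is a family of mass functions $\mu_{x,c}$ on $\Gamma(x)$, for $x\in\mathcal X$ and $c\in\mathcal C_x$. It defines a joint linear prevision $P$ with mass function $p_0(c,x)\mu_{x,c}(o)$. The irrelevance assumption of [7] amounts to
$$\mu_{x,c}\text{ does not depend on }c. \tag{I}$$
The conservative updating rule states that regular extension, applied to all mechanisms satisfying (I), gives
$$\underline U(f|o)=\min_{x\in\{o\}^*}P_0(f|x)$$
for every gamble $f$ on $\mathcal C$.

## 3 Partial irrelevance

Suppose that a subject judges only some features of the observation to be irrelevant. For each $x$ she specifies a collection $\mathcal B_x$ of subsets of $\Gamma(x)$, and assesses that
$$P(f\mid X=x,\,O\in B)=P_0(f|x)\quad\text{for all }B\in\mathcal B_x\text{ and all }f,$$
whenever the conditioning event has positive probability. By Bayes' rule, this says that $\mu_{x,c}(B)$ does not depend on $c$. We call such mechanisms *admissible*.

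Let $V_x$ be the linear span of the constants and the indicators $I_B$, $B\in\mathcal B_x$. A mechanism is admissible exactly when, for each $x$, the $\mu_{x,c}$ give the same expectation to every gamble in $V_x$. For $x\in\{o\}^*$, define the *leak*
$$\kappa_x=\min_{g\in V_x}\operatorname{osc}(I_{\{o\}}-g)\in[0,1],$$
where $\operatorname{osc}$ is the maximum minus the minimum over $\Gamma(x)$. The leak is zero if and only if $I_{\{o\}}\in V_x$.

The largest probability that an admissible mechanism can give to $o$ is $P_0(\{o\}^*)$. The subject may wish to discard mechanisms under which $o$ is much less likely than that. For $0\le\beta\le1$, let
$$\underline R_\beta(f|o)=\inf\{P(f|o):\ P\text{ admissible},\ P(o)>0,\ P(o)\ge\beta P_0(\{o\}^*)\}.$$
For $\beta=0$ this is regular extension. For $\beta>0$ it is updating by a likelihood cut, as studied by Cattaneo [6]. It turns out that the assessments affect these lower previsions only through the leaks. Write $w(x)=p_0(x)/P_0(\{o\}^*)$.

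**Theorem 1 (Conservative updating under partial irrelevance).** *Let $f$ be a gamble on $\mathcal C$.*

*(i) The regular extension is*
$$\underline R_0(f|o)=\min_{x\in\{o\}^*}\begin{cases}P_0(f|x)&\text{if }\kappa_x=0,\\ \min_{c\in\mathcal C_x}f(c)&\text{if }\kappa_x>0.\end{cases}$$

*(ii) For $0<\beta\le1$,*
$$\underline R_\beta(f|o)=\max_{\lambda\in\mathbb R}\Big[\lambda+\frac1\beta\sum_{x\in\{o\}^*}w(x)\min\big\{P_0(f-\lambda|x),\ \kappa_xP_0(\min\{f-\lambda,0\}|x)\big\}\Big].$$

Under (I) all leaks vanish, and part (i) is Theorem 2 of [7]. Part (ii) then reduces to Rockafellar and Uryasev's formula [15] for the mean of the lowest fraction $\beta$ of the values $P_0(f|x)$.

We can now say exactly when the original rule survives. Let $\bar\kappa=\sum_xw(x)\kappa_x$.

**Corollary 2.** *Suppose that $|\mathcal C|\ge2$ and that $p_0(c|x)\ge\alpha>0$ for all $c$ and all $x\in\{o\}^*$.*

*(a) $\underline R_0(\cdot|o)=\underline U(\cdot|o)$ if and only if $I_{\{o\}}\in V_x$ for all $x\in\{o\}^*$. Otherwise $\underline R_0(\cdot|o)$ is vacuous.*

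*(b) If $\beta>0$ and $0\le f\le1$, then $\underline R_\beta(f|o)\ge\underline U(f|o)-\bar\kappa/(4\beta)$.*

*(c) If $0<\beta\le\alpha\bar\kappa$, then $\underline R_\beta(\cdot|o)$ is vacuous.*

Theorem 1 also covers mechanisms with a CAR part. Include the CAR attributes and their observation in $C$, and condition $P_0$ on the value of that observation, dropping any $x$ that becomes impossible. This only deletes some of the $\mu_{x,c}$, and every admissible choice of the remaining ones extends to the deleted ones by copying. So the theorem applies to the conditioned prior. Under (I), part (i) is then the conservative inference rule of [20], for a precise prior on finite spaces.

## 4 Irrelevance of order $t$ in classification

From now on $X=(A_1,\dots,A_n)$, and each attribute is either reported correctly or missing. The *pattern* $Z\in\{0,1\}^n$ has $Z_k=1$ when $A_k$ is missing. Given $x$, observations correspond to patterns, so we identify $\Gamma(x)$ with $\{0,1\}^n$.

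*Irrelevance of order $t$* means that every $\mathcal B_x$ consists of the events that depend on at most $t$ components of $Z$. Then $V_x$ is the space of polynomials of degree at most $t$ on $\{0,1\}^n$. Order $1$ is the judgement made one attribute at a time, and order $n$ is (I). In cryptography, distributions that agree on these polynomials are called $t$-wise indistinguishable [4].

By the symmetries of the cube, all leaks equal one number $\kappa(n,t)$. Estimating it is the problem of approximate inclusion–exclusion [10, 14]. For $t<n$ we have
$$2\Pr\Big[\mathrm{Bin}(n,\tfrac12)\le\tfrac{n-t-1}{2}\Big]\le\kappa(n,t)\le\sqrt2\,\exp\Big(-\frac{(t+1)^2}{2n+1}\Big). \tag{1}$$
The lower bound is due to Bogdanov, Mande, Thaler and Williamson [5]. The upper bound follows from a known least-squares calculation; see Krasikov [12]. Since the leak is positive, regular extension is vacuous for every $t<n$ under the hypotheses of Corollary 2. For positive $\beta$ there is a sharp transition.

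**Proposition 3.** *Under the hypotheses of Corollary 2, with $\alpha$ fixed, let $n\to\infty$ and $\beta\to0$ with $\ln(1/\beta)=o(n)$. Put $t^*=\sqrt{2n\ln(1/\beta)}$ and fix $0<\delta<1$. If $t\ge(1+\delta)t^*$, then $\underline R_\beta(f|o)\ge\underline U(f|o)-o(1)$, uniformly over $0\le f\le1$. If $t\le(1-\delta)t^*$, then $\underline R_\beta(\cdot|o)$ is eventually vacuous.*

As an example, take the Asia network of [7], which has six attributes, and a smoker with tuberculosis and abnormal X-rays. Every completion gives probability $0.9$ to the absence of cancer, so conservative updating excludes cancer.

Now assess irrelevance of order five only. The only signed mass functions that annihilate $V_x$ are multiples of parity, so $\kappa(6,5)=1/32$ by Eq. (3) of the Appendix. For $\beta\ge1/320$, Theorem 1 gives
$$\underline R_\beta(\text{no cancer}\,|o)=\frac{288}{319}\Big(1-\frac1{320\beta}\Big).$$
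Cancer is still excluded if and only if $\beta>9/1285\approx0.007$.

## 5 Mechanisms with few missing values

Suppose that a system uses the original rule $\underline U$ at every observation, although only irrelevance of order $t$ holds. We measure its *expected error* by
$$\Delta=\sum_{o:\,P(o)>0}P(o)\max_{0\le f\le1}\big[\underline U(f|o)-P(f|o)\big].$$
This is the expected profit of an opponent who knows the mechanism, sees $o$, and sells the system a gamble with values in $[0,1]$ at the system's own buying price. Under (I), $\Delta=0$.

Let $D=\sum_kZ_k$ be the number of missing values. Its distribution can be estimated from incomplete records without class labels. Suppose we know that
$$P(D^k)\le m_k^k\quad\text{for all }k\ge1, \tag{2}$$
where $(m_k)$ is non-decreasing and $m_k\ge2k$. Define
$$\sigma_t=\sum_{k=1}^t m_k^{-1/2},\qquad \Phi(r)=\inf_{k\ge0}\,(m_k/r)^k\quad(r>0),$$
where the term $k=0$ equals $1$. Thus $\Phi(r)$ is the bound on $P(D\ge r)$ that Markov's inequality derives from (2).

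Let $\Delta_m(t)$ be the supremum of $\Delta$ over all numbers of attributes, all finite spaces and priors, and all mechanisms that satisfy (2) and irrelevance of order $t$.

**Theorem 4.** *For every such sequence $(m_k)$ and every $t\ge1$,*
$$\tfrac1{12}\,\Phi(256\,\sigma_t^2)\ \le\ \Delta_m(t)\ \le\ 2\,\Phi(\sigma_t^2/25000).$$
*In particular, $\Delta_m(t)\to0$ as $t\to\infty$ if and only if $\sum_km_k^{-1/2}=\infty$. Moreover, each of these mechanisms satisfies*
$$\Delta\le P(D>r)+4^{-r}\quad\text{for all integers }1\le r\le(\sigma_t/111)^2.$$

Roughly, assessments of order $t$ protect the observations with up to a constant times $\sigma_t^2$ missing values, however many attributes there are.

As an example, let $m_k=bk^{1/a}$ with $b\ge2$ and $0<a\le1$. This corresponds to a tail for $D$ that decays like $\exp(-\text{const}\cdot r^a)$. As $t\to\infty$ we obtain:

| Tail exponent | $\sigma_t$ | $\Delta_m(t)$ |
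|---|---|---|
| $1/2<a\le1$ | $\Theta(t^{1-1/(2a)})$ | $\exp(-\Theta(t^{2a-1}))$ |
| $a=1/2$ | $\Theta(\ln t)$ | $t^{-\Theta(1)}$ |
| $a<1/2$ | bounded | bounded away from zero |

The divergence condition is Carleman's condition for the Stieltjes moment problem [1]. Lenard [13] used a condition of this type to show that a random configuration is determined by all its correlation functions. Theorem 4 is a two-sided quantitative counterpart. It uses only finitely many correlations, and its proof controls total variation uniformly in $n$.

## 6 Mechanisms with few frequent patterns

In other applications many values are missing, but in recurring patterns, as when tests are ordered in standard panels. Let
$$\tau_N=\sum_xp_0(x)\min_{|S|\le N}P(Z\notin S\mid x).$$
The frequent patterns need not be known, and they may depend on $x$. Clearly $\tau_N$ is at most the probability of falling outside the $N$ patterns that are most frequent overall.

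**Theorem 5.** *There is an absolute constant $K$ such that, for all $n$, $N$ and priors, irrelevance of order $t\ge K\sqrt N$ implies*
$$\Delta\le2\tau_N.$$
*The order $\sqrt N$ is optimal: whenever $N-1\ge2t^2\ge2$, there are a prior and a mechanism of order $t$ with $\Delta=1/2$ and $\tau_N\le2t^2/(N-1)$. For no fixed $t$ and $N$ can the factor $2$ be lowered uniformly in $n$ and the prior.*

A pattern outside the $N$ most probable ones has probability at most $1/(N+1)$. Hence $\tau_N\le H(Z|X)/\log(N+1)$, where $H$ is Shannon entropy. It follows that $\Delta=O(H(Z|X)/\log t)$ for large $t$, again independently of $n$.

## 7 Conclusions

We have derived the conservative updating rule for arbitrary irrelevance assessments, and identified exactly which assessments the original rule requires. Judging attributes one at a time is not enough. Joint irrelevance can nevertheless be replaced by irrelevance of an order that does not grow with the number of attributes, at a small expected error, when the number of missing values has a light enough tail or a few patterns dominate.

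We have worked with precise priors and exact assessments, and have not optimised the constants in Theorem 4. The lower bounds in Theorems 4 and 5 are worst cases over priors. It would be useful to have sharper bounds for a given Bayesian network, and versions for assessments that hold only approximately.

## Appendix: Proofs

For a signed mass function $\psi$ we write $\psi(g)=\sum_z\psi(z)g(z)$ and $\|\psi\|=\sum_z|\psi(z)|$. The number of ones in a pattern $z$ is $|z|$.

### A.1 Theorem 1 and Corollary 2

**Lemma 6.** *Fix $x\in\{o\}^*$. The vectors $(\mu_{x,c}(o))_{c\in\mathcal C_x}$ of admissible mechanisms form the convex hull $F_x$ of the box $[0,\kappa_x]^{\mathcal C_x}$ and the all-ones vector.*

*Proof.* The oscillation of $h$ is the maximum of $\mu(h)-\mu'(h)$ over pairs of mass functions. Linear programming duality therefore gives
$$\kappa_x=\max\{\mu(o)-\mu'(o):\ \mu,\mu'\text{ mass functions that agree on }V_x\}. \tag{3}$$

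Take an admissible family, and let $\theta=\min_c\mu_{x,c}(o)$. If $\theta=1$, its vector is all ones. Otherwise, with $\delta_o$ the point mass at $o$, the mass functions $(\mu_{x,c}-\theta\delta_o)/(1-\theta)$ agree on $V_x$, and one of them vanishes at $o$. By (3), all their values at $o$ lie in $[0,\kappa_x]$. So the original vector lies in $F_x$.

Conversely, there is a pair $\mu,\mu'$ that agrees on $V_x$ and has $\mu(o)=\kappa_x$ and $\mu'(o)=0$. If $\kappa_x=0$, take the same point mass away from $o$ twice. If $\kappa_x>0$, any optimal pair in (3) will do, because removing a common positive mass at $o$ and renormalising would increase the difference. Mixing $\mu$ and $\mu'$ with weights that depend on $c$ produces the whole box. Mixing further with $\delta_o$, with a common weight, produces $F_x$. ∎

*Proof of Theorem 1.* Put $a(x,c)=\mu_{x,c}(o)$, and let $E$ be expectation under the mass function $w(x)p_0(c|x)$. Then
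$$P(o)=P_0(\{o\}^*)E(a),\qquad P(f|o)=E(af)/E(a).$$
By Lemma 6, $a$ ranges over the polytope $F=\prod_xF_x$.

(i) The ratio is an average over $x$ of posteriors given $(x,o)$. If $\kappa_x=0$, then $a(x,\cdot)$ is constant and that posterior is $P_0(f|x)$. If $\kappa_x>0$, it is at least $\min_{\mathcal C_x}f$, with equality when $a(x,\cdot)$ is supported on a minimiser. Taking $a$ supported on a single $x$ attains the stated minimum.

(ii) The set $F$ is convex and contains $0$, and scaling $a$ leaves the ratio unchanged. Hence
$$\underline R_\beta(f|o)=\frac1\beta\min\{E(af):a\in F,\ E(a)=\beta\}=\max_\lambda\Big[\lambda+\frac1\beta\min_{a\in F}E\big(a(f-\lambda)\big)\Big].$$
The second equality is linear programming duality; the programme is feasible, since we may take $a\equiv\beta$. The inner minimum separates over $x$. On $F_x$ it is attained at the all-ones vector or on the box, which give the two terms in the statement. ∎

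*Proof of Corollary 2.* Part (a) follows from Theorem 1(i), since $\underline U(I_{\{c\}}|o)\ge\alpha$ shows that $\underline U$ is not vacuous.

For (b), take $\lambda=\underline U(f|o)$ in Theorem 1(ii), and write $\bar f=P_0(f|x)\ge\lambda$. The first term of the minimum is non-negative. For the second,
$$P_0(\min\{f-\lambda,0\}|x)\ge-\tfrac12P_0\big(|f-\bar f|\,\big|\,x\big)\ge-\tfrac14,$$
because $f$ has standard deviation at most $1/2$.

For (c), let $c_0$ minimise $f$. Take $a(x,c_0)=\kappa_x$, and $a(x,c)=0$ for $c\ne c_0$. Then $E(a)\ge\alpha\bar\kappa\ge\beta$, and the posterior is concentrated on $c_0$. ∎

### A.2 The bounds (1) and Proposition 3

We recall the short proofs of (1), for the pattern $0$.

For the lower bound [5], let $\chi_J(z)=(-1)^{\sum_{k\in J}z_k}$. Let $h$ be the sum of the $\chi_J$ with $|J|\le(n-t-1)/2$, and let $M$ be the number of terms. Then $\psi=\chi_{\{1,\dots,n\}}h^2$ annihilates polynomials of degree at most $t$, and it has $\psi(0)=M^2$ and $\|\psi\|=2^nM$. Its normalised positive and negative parts give $\kappa(n,t)\ge2M/2^n$ in (3).

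For the upper bound, let $\rho_k=n!^2/((n-k)!(n+k)!)$ for $0\le k\le n$, and $\rho_{n+1}=0$. The orthonormal polynomials $e_k$ for counting measure on $\{0,\dots,n\}$, the discrete Chebyshev polynomials [18, Section 2.8], satisfy
$$e_k(0)^2=\frac{(2k+1)\,n!^2}{(n-k)!\,(n+k+1)!}=\rho_k-\rho_{k+1}.$$
So the orthogonal projection $q$ of $I_{\{0\}}$ onto degree at most $t$ has squared error $\rho_{t+1}$. Taking $g(z)=q(|z|)$ gives $\kappa(n,t)\le\sqrt{2\rho_{t+1}}$. Finally, $(1-u)/(1+u)\le e^{-2u}$ with $u=(2k+1)/(2n+1)$ gives
$$\rho_{t+1}=\prod_{k=0}^t\frac{n-k}{n+k+1}\le\exp\Big(-\frac{2(t+1)^2}{2n+1}\Big).$$

*Proof of Proposition 3.* If $t\ge(1+\delta)t^*$, then $\kappa(n,t)/\beta\to0$ by (1), and Corollary 2(b) applies. For the other case, use the moderate deviation estimate
$$\ln\Pr[\mathrm{Bin}(n,\tfrac12)\le(n-s)/2]=-(1+o(1))\,s^2/(2n)\qquad(\sqrt n\ll s\ll n)$$
with $s=(1-\delta)t^*+1$. By (1), $\kappa(n,t)/\beta\to\infty$ for $t\le(1-\delta)t^*$, and Corollary 2(c) applies. ∎

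### A.3 Two lemmas on the expected error

Call a signed mass function on $\{0,1\}^n$ *$t$-null* if it annihilates all polynomials of degree at most $t$. For a mechanism of order $t$, put
$$\bar\mu_x=\sum_cp_0(c|x)\mu_{x,c},\qquad\psi_{x,c}=\bar\mu_x-\mu_{x,c}.$$
Each $\psi_{x,c}$ is $t$-null.

**Lemma 7.** *We have $\Delta\le\frac12\sum_{x,c}p_0(c,x)\|\psi_{x,c}\|$. Also, $\sum_cp_0(c|x)|\psi_{x,c}(z)|\le2P(Z=z|x)$ for all $x$ and $z$.*

*Proof.* Let $f_o$ attain the maximum in the definition of $\Delta$, and let $o(x,z)$ be the observation of $x$ under pattern $z$. Since $\underline U(f_o|o)\le P_0(f_o|x)$ for every completion $x$ of $o$,
$$\Delta\le\sum_{x,c}p_0(c,x)\sum_z\psi_{x,c}(z)f_{o(x,z)}(c).$$
Each $\psi_{x,c}$ has total mass zero and $0\le f_o\le1$, so the inner sum is at most $\|\psi_{x,c}\|/2$. The second claim follows from $|\psi_{x,c}|\le\bar\mu_x+\mu_{x,c}$. ∎

For the lower bounds, any non-zero $t$-null $\psi$ yields an *associated model*. It has two equally likely classes, with $X$ independent of $(C,Z)$. The laws $\mu_1,\mu_2$ of $Z$ in the two classes are the normalised positive and negative parts of $\psi$. This model has order $t$, and $Z$ has law $|\psi|/\|\psi\|$.

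For this prior and any two laws of $Z$ not depending on $x$, the definition of $\Delta$ gives
$$\Delta=\|\mu_1-\mu_2\|/4. \tag{4}$$
So the associated model has $\Delta=1/2$.

For real $y$, let $\pi_y(z)=(y/n)^{|z|}(1-y/n)^{n-|z|}$. This is a mass function when $0\le y\le n$, and a signed one otherwise. If $g$ has degree at most $t$, then $\pi_y(g)$ is a polynomial in $y$ of degree at most $t$.

**Lemma 8.** *Let $\|\phi\|=1$, $0<\Lambda\le n$ and $\varepsilon\le1/2$, and let $v\ge1$ be continuous on $[0,\Lambda]$. Suppose that*
$$|\phi(g)|\le\varepsilon\max_{0\le y\le\Lambda}|\pi_y(g)|/v(y)$$
*for all $g$ of degree at most $t$. Then there is a signed measure $\xi$ on $[0,\Lambda]$ with $\int v\,d|\xi|\le\varepsilon$ such that $\psi=\phi-\int\pi_y\,d\xi$ is $t$-null. Moreover, $\|\psi-\phi\|\le\varepsilon$ and*
$$|\psi|/\|\psi\|\le2|\phi|+2\int\pi_y\,d|\xi|.$$

*Proof.* By hypothesis, the map that sends the function $y\mapsto\pi_y(g)/v(y)$ to $\phi(g)$ is a well-defined linear functional of norm at most $\varepsilon$ on a subspace of $C[0,\Lambda]$. By the Hahn–Banach and Riesz theorems it is represented by a signed measure of total variation at most $\varepsilon$, which we write as $v\,d\xi$. The remaining claims follow from $v\ge1$ and $\|\psi\|\ge1-\varepsilon\ge1/2$. ∎

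### A.4 The upper bound in Theorem 4

We test a $t$-null function against a low-degree interpolant multiplied by a symmetric damping polynomial. This device is familiar from work on approximate degree [10, 17]. Here the damping polynomial is fitted to the moments of $D$.

Fix an integer $r\ge1$ with $\sigma_t\ge111\sqrt r$.

*Step 1: an envelope.* Let $M_k=P((r+D)^k)$ and $\nu_k=M_k/M_{k-1}$. The $\nu_k$ are at least $r$, and they are non-decreasing by the Cauchy–Schwarz inequality. For $y\ge0$, define
$$W(y)=\prod_{k=1}^t\max\Big\{1,\frac y{2\nu_k}\Big\}=\max_{0\le k\le t}\frac{y^k}{2^kM_k}.$$
Then $W$ is non-decreasing, and $P(W(D))\le\sum_k2^{-k}\le2$.

Put $a_k=(2\nu_k)^{-1/2}\le r^{-1/2}$. For $k>r$, Minkowski's inequality gives $M_k^{1/k}\le r+m_k\le2m_k$, so $(a_1\cdots a_k)^{1/k}\ge\frac12m_k^{-1/2}$. Also $\sum_{k\le r}m_k^{-1/2}\le\sqrt{2r}$. Carleman's inequality $\sum_k(a_1\cdots a_k)^{1/k}\le e\sum_ka_k$ now yields
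$$\sum_{k=1}^ta_k\ge\frac{\sigma_t-\sqrt{2r}}{2e}\ge20\sqrt r.$$
We can therefore greedily choose $4r$ disjoint sets $J\subseteq\{1,\dots,t\}$ whose sums $s_J=\sum_{k\in J}a_k$ lie in $[4/\sqrt r,\,5/\sqrt r]$.

*Step 2: a damping polynomial.* For each of these sets, and real $u$, let
$$G_J(u^2)=\frac1{s_Ju}\operatorname{Im}\prod_{k\in J}\big(1+\mathrm i\,a_ku-a_k^2u^2\big).$$
The imaginary part is an odd polynomial in $u$, of degree at most $2|J|-1$ and with linear term $s_Ju$. So $G_J$ is a polynomial of degree at most $|J|-1$, and $G_J(0)=1$.

With $s=a_k^2u^2$, the $k$-th factor has squared modulus $1-s+s^2\le\max\{1,s\}^2$. Hence the product $G$ of the $4r$ polynomials $G_J$ satisfies
$$\deg G\le t-4r,\qquad G(0)=1,\qquad|G(y)|\le W(y)\Big(\frac r{16y}\Big)^{2r}\quad(y>0).$$

*Step 3: isolating a layer.* Let $\psi$ be $t$-null. For $0\le i\le r$, define
$$g_i(z)=\Big(\sum_{|z'|=i}\operatorname{sign}\psi(z')\prod_{k:\,z'_k=1}z_k\Big)\Big(\prod_{l=i+1}^{2r}\frac{l-|z|}{l-i}\Big)\,G(|z|-i).$$
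This has degree at most $t$. It equals $\operatorname{sign}\psi(z)$ when $|z|=i$, and it vanishes at all other $z$ with $|z|\le2r$. For $|z|=j>2r$ we have $j-i\ge j/2$, so
$$|g_i(z)|\le\frac{j^{2r}}{i!\,(2r-i)!}\Big(\frac r{8j}\Big)^{2r}W(j).$$
Since $\sum_i1/(i!(2r-i)!)\le2^{2r}/(2r)!\le(e/r)^{2r}$, these bounds sum over $i$ to at most $(e/8)^{2r}W(j)\le8^{-r}W(j)$. Summing the equations $\psi(g_i)=0$ gives
$$\sum_{|z|\le r}|\psi(z)|\le8^{-r}\sum_z|\psi(z)|\,W(|z|).$$

*Step 4: averaging.* Apply this to each $\psi_{x,c}$. Both parts of Lemma 7 together give
$$\Delta\le P(D>r)+8^{-r}P(W(D))\le P(D>r)+4^{-r}.$$
By Markov's inequality $P(D>r)\le\Phi(r)$. Also $\Phi(r)\ge\inf_k(k/r)^k\ge e^{-r/e}\ge4^{-r}$. So $\Delta\le2\Phi(r)$.

If $\sigma_t\ge111$, take $r=\lfloor(\sigma_t/111)^2\rfloor\ge\sigma_t^2/25000$ and use that $\Phi$ is non-increasing. Otherwise $\Phi(\sigma_t^2/25000)=1$, and the bound is trivial. ∎

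### A.5 The lower bound in Theorem 4

We let the parity of $D$ carry the class, and then remove its low-order traces with a small correction.

Put $l_k=m_k/2$, $\Lambda=l_t$ and $L=\max\{1,128\sigma_t^2\}$. Let $v(y)=\max_{0\le k\le t}(y/l_k)^k$, where the term $k=0$ equals $1$.

*Step 1: extrapolation.* Let $Q$ be a real polynomial of degree at most $t$ with $|Q|\le v$ on $[0,\Lambda]$. We claim that
$$|Q(y)|\le\prod_{k=1}^t(1+4y/l_k)\quad\text{for all }y\ge0.$$
For $y\le\Lambda$ this holds because $(l_k)$ is non-decreasing. For $y>\Lambda$, the extremal property of the Chebyshev polynomial gives $|Q(y)|\le(4y/\Lambda)^tv(\Lambda)$, and $v(\Lambda)\le\prod_{k\le t}\Lambda/l_k$.

The rational function $Q(u^2)/\prod_{k\le t}(1-2\mathrm iu/\sqrt{l_k})^2$ is bounded and analytic in the upper half-plane. By the claim, its modulus is at most $1$ on the real line. The maximum principle at $u=\mathrm i\sqrt L$ gives
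$$|Q(-L)|\le\prod_{k=1}^t\big(1+2\sqrt{L/l_k}\big)^2\le\exp\big(4\sqrt{2L}\,\sigma_t\big)\le e^{L/2}.$$

*Step 2: a $t$-null function.* Choose $n\ge\Lambda$ so large that $\|\pi_{-L}\|=(1+2L/n)^n\ge e^{3L/2}$. Put $\phi=\pi_{-L}/\|\pi_{-L}\|$. Then $|\phi|=\pi_{L'}$ with $L'=L/(1+2L/n)\le L$. By Step 1, Lemma 8 applies with $\varepsilon=e^{-L}\le1/2$. Let $\psi$ and $\xi$ be as in that lemma.

*Step 3: moments.* A binomial variable $Y$ with mean $y$ satisfies $E(Y^k)\le y\,E((Y+1)^{k-1})$. By induction and Minkowski's inequality, $E(Y^k)\le(y+k)^k$.

The measure $|\xi|$ has mass at most $1$, and $\int y^k\,d|\xi|\le l_k^k$ for all $k\ge1$. For $k\le t$ this follows from the definition of $v$, and for $k>t$ from $\Lambda\le l_k$. Hence $\int(y+k)^kd|\xi|\le(l_k+k)^k\le m_k^k$. In the model associated with $\psi$, Lemma 8 then gives
$$P(D^k)\le2(L+k)^k+2m_k^k\le2(2L)^k+4m_k^k.$$

Now use this mechanism with probability $\theta=\Phi(2L)/6$, and otherwise report all attributes. The order is still $t$. Condition (2) holds, because $\Phi(2L)(2L)^k\le m_k^k$ and $\Phi\le1$. By (4), $\Delta=\theta/2$. Since $\Phi=1$ on $(0,2]$, this equals $\Phi(256\sigma_t^2)/12$.

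Finally, $\Phi$ is positive, non-increasing and tends to zero. The two bounds therefore show that $\Delta_m(t)\to0$ exactly when $\sigma_t\to\infty$. ∎

### A.6 Theorem 5

We use two published results. First, an unknown element of a known set $S\subseteq\{0,1\}^n$ of size at most $N$ can be identified with probability at least $2/3$ using $O(\sqrt N)$ quantum queries; see [2] and [11, Proposition 2], adding dummy coordinates if $N>n$. Second, the output probabilities of a $q$-query quantum algorithm are polynomials of degree at most $2q$ on the whole cube [3].

Together they give polynomials $q_s$, $s\in S$, of degree at most $K_0\sqrt N$ for an absolute constant $K_0$. These are non-negative and sum to one on $\{0,1\}^n$, and $q_s(s)\ge2/3$.

*The bound.* Put $K=5K_0$, and let $\psi$ be $t$-null. The stochastic matrix $A=(q_s(s'))_{s',s\in S}$ satisfies $\|I-A\|_\infty\le2/3$, so $\|A^{-1}\|_\infty\le3$. Thus any assignment of signs $\pm1$ on $S$ is interpolated by a combination $q$ of the $q_s$ with $|q|\le3$ on the cube. Choose the signs of $\psi$, arbitrarily where $\psi$ vanishes.

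Let $g=T_5(q\cos\frac{2\pi}5)$, where $T_5$ is the Chebyshev polynomial. Since $\cos\frac{2\pi}5<\frac13$ and $T_5(\pm\cos\frac{2\pi}5)=\pm1$, we have $|g|\le1$ on the cube and $g=q$ on $S$. Also $\deg g\le t$, so $\psi(g)=0$. This gives
$$\|\psi\|\le2\sum_{z\notin S}|\psi(z)|.$$
Apply this to each $\psi_{x,c}$, with $S$ the $N$ most probable patterns given $x$. Lemma 7 yields $\Delta\le2\tau_N$.

*Optimality of the order.* Let $\phi$ have mass $1/2$ at $0$ and mass $-1/(2n)$ at each pattern with a single one. If $Q(y)=\pi_y(g)$, then $\phi(g)=-Q'(0)/2$. Markov's inequality for polynomials gives $|Q'(0)|\le(2t^2/n)\max_{[0,n]}|Q|$. So for $n\ge2t^2$, Lemma 8 applies with $v=1$, $\Lambda=n$ and $\varepsilon=t^2/n$.

In the associated model, $\Delta=1/2$, and the patterns outside the $n+1$ support points of $\phi$ have total probability at most $2t^2/n$. Take $n=N-1$.

*Optimality of the factor.* Fix $t$ and $N$, and let $n\to\infty$ in the same construction. Then $\|\psi-\phi\|\to0$, so $\mu_1(0)\to1$. Give the two classes prior probabilities $1-\delta$ and $\delta$. The laws $\mu_1$ and $\mu_2$ have disjoint supports, so the pattern reveals the class and $\Delta=2\delta(1-\delta)$. On the other hand, $\tau_N\le\delta+o(1)$. Letting $\delta\to0$ completes the proof. ∎
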